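# GLOBAL OPTIMIZATION BY COMPARISONS: EXPLORATION/SELECTION VERSUS THE METROPOLIS DYNAMICS

Claude

*Autonomous unpublished manuscript*

This article introduces a parameter-free exploration/selection algorithm that minimizes a function on a finite set, using a reversible mutation kernel and only *comparisons* between values. Suppose that a Metropolis chain with the same kernel reaches the minimum in mean time at most $\mathcal T$ from every starting point. The chain may use any fixed temperature and any increasing rescaling of the objective. We prove that the algorithm then needs $\mathcal T^2$ evaluations, up to logarithms and a factor polynomial in two quantities: the energy range divided by the temperature, and the logarithm of the inverse of the smallest stationary mass of the kernel. The number of distinct fitness values plays no role. Two lower bounds show that no local comparison-based algorithm can dispense with the worst-case start or with the dependence on the range. On the $d$-dimensional hypercube, the same algorithm is minimax optimal, up to powers of $d$, on the functions for which every non-optimal point has a better point within distance $D$.

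*Key words and phrases.* Evolutionary algorithms, simulated annealing, comparison-based optimization, hitting times.

## 1. Introduction

Simulated annealing and rank-based evolutionary algorithms read an objective function in different ways. Annealing accepts a move with a probability that depends on the size of the loss. An evolutionary algorithm with rank-based selection only asks which of two solutions is better. It is therefore invariant under increasing transformations of the objective, and it can be used when solutions can be ranked but not scored. The price is that it cannot tell a low barrier from a high one.

Which method should be preferred is an old question. Building on Hajek (1988), Cerf (1996) and Trouvé (1996), François (2002) gave a quantitative answer for the *exploration/selection* (E/S) algorithm, in which random walkers are repeatedly sent out from the best individual. For large populations, its difficulty is measured by a constant $D_*$, essentially the largest distance from a point to a better one. The difficulty of annealing is measured by the depth of the wells. François deduced sufficient conditions for either method to be the better one. Later work found families of functions that favor one side or the other [Jansen and Wegener (2007), Oliveto et al. (2018)]. Populations have been shown to help on trees and under expansion assumptions [Aldous and Vazirani (1994), Dimitriou and Impagliazzo (1996)]. It is also known that ranks can be much less informative than values [Doerr and Winzen (2014)].

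These results leave a basic question open. *Is there one comparison-based algorithm that is efficient on every landscape on which the Metropolis dynamics is efficient?* We show that there is, when efficiency is measured at a fixed temperature, from the worst starting point, and with a polynomially bounded ratio of energy range to temperature. Its running time is quadratic in that of the Metropolis chain, up to the factors given in Theorem 1. The guarantee holds for all temperatures and all increasing rescalings at once, including the energy transformations of Catoni (1998). We also show that the restrictions are needed: without them, annealing can be exponentially faster than every local comparison-based algorithm. To our knowledge, no general guarantee of this kind was known for comparison-based search.

The algorithm combines the explorers of E/S with two ideas from statistical physics. The first is the $1/k$ ensemble of Hesselbo and Stinchcombe (1995), which weights a state by the inverse of its rank. They observed that this ensemble dominates the Gibbs ensembles up to a logarithmic factor. The second is to penalize visited states by an amount proportional to their current penalty, as in the method of Wang and Landau (2001) and in self-healing umbrella sampling [Marsili et al. (2006), Fort et al. (2017)]. Nested sampling [Skilling (2006)] also estimates ranks from comparisons. The principle that a chain can be useful without mixing is developed by Liu et al. (2024).

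Two obstacles separate these ideas from a theorem. First, true ranks cannot in general be estimated, because our hypothesis does not make any chain mix. Second, the penalization methods work with strata of the energy axis that are chosen beforehand. With comparisons alone there are no such strata, and a one-to-one function has as many levels as points. An explorer could then descend through tiny improvements for an exponential time, always staying below the penalties it has laid down. We overcome both obstacles by using strata in the analysis only. The main step, Lemma 4, shows that the estimated rank cannot grow too much across any one of these hidden strata.

Section 2 defines the algorithm and Section 3 states the results. Section 4 collects spectral facts. Section 5 studies the estimated ranks, and Section 6 proves the theorems, apart from one lower bound which is left to the Appendix. Section 7 discusses implementation and examples.

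## 2. The algorithm

Let $f$ be a non-constant real function on a finite set $E$. Write $A^*$ for its set of minimizers and $\Delta=\max f-\min f$. Mutations are drawn from an irreducible Markov kernel $q$ that is reversible with respect to a probability $\mu$. Put

$$\ell=\log\frac1{\min_a\mu(a)}. \tag{2.1}$$

For the simple random walk on a connected graph, $\ell\le 2\log|E|$.

A *population* is a finite measure $m$ on $E$, that is, a list of individuals with masses. The *weighted rank* of a point is

$$V(a)=1+m\{b:\ f(b)\le f(a)\}. \tag{2.2}$$

Let $\hat x$ denote the best point visited so far. Initially it is an arbitrary point. A *run* has two integer parameters, the number $n$ of generations and a scale $N$.

- Start with the empty population $m=0$.
- Repeat $n$ times:
  1. Place an explorer at $X_0=\hat x$.
  2. For $s=1,\dots,N^2$, draw an offspring $Y$ from $q(X_{s-1},\cdot)$. Set $X_s=Y$ with probability $\min\{1,V(X_{s-1})/V(Y)\}$, and $X_s=X_{s-1}$ otherwise.
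  3. Add the visited points to the population by the rule below, and only then recompute $V$:

$$m\ \leftarrow\ m+\frac1N\sum_{s=1}^{N^2}V(X_s)\,\delta_{X_s}. \tag{2.3}$$

Each offspring counts as one *evaluation*, so a run costs $nN^2$ evaluations. The function $f$ enters only through comparisons.

The parameters are removed by doubling, in the manner of Luby, Sinclair and Zuckerman (1993). The *hierarchical algorithm* proceeds in stages $k=0,1,2,\dots$. In stage $k$, for every pair $i,j\ge0$ with $i+2j\le k$, it performs $2^{k-i-2j}$ consecutive runs with $n=2^i$ and $N=2^j$. Only $\hat x$ is passed from one run to the next.

NOTE. In the first generation of a run we have $V=1$. The explorer is then a free random walk issued from the best individual, as in François (2002). In later generations, selection acts along the walk through the weighted ranks.

NOTE. A generation adds mass of order $N$ times the current rank. The adaptation steps are therefore very large, whereas they tend to zero in the stochastic approximation schemes of Fort et al. (2017). The proof uses these large steps to force progress.

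## 3. Main results

### 3.1. Definitions

A *target* is a set $A=\{f\le\theta\}$ that is neither empty nor equal to $E$. The main example is $A^*$. A *weight* is a function $w:E\to(0,\infty)$ such that $w(a)\ge w(b)$ whenever $f(a)\le f(b)$. Equivalently, $w=e^{-\varphi(f)/T}$ with $\varphi$ nondecreasing and $T>0$. The *Metropolis chain* $P_w$ proposes a move from $a$ to $b$ according to $q$, and accepts it with probability $\min\{1,w(b)/w(a)\}$. Its range is measured by

$$M(w)=1+\Big\lfloor\log_2\frac{\max w}{\min w}\Big\rfloor. \tag{3.1}$$

For $w=e^{-f/T}$ this is at most $1+\Delta/(T\log2)$.

Let $\tau_A$ be the hitting time of $A$. Define the *convergence rate* $\lambda(w,A)\in(0,1]$ by letting $1-\lambda(w,A)$ be the spectral radius of the restriction of $P_w$ to $E\setminus A$. From a corresponding quasi-stationary distribution, $\tau_A$ is geometric with mean $1/\lambda(w,A)$. Hence

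$$\frac1{\lambda(w,A)}\le \mathcal T(w,A):=\max_{a\in E}\mathbb E_a[\tau_A]. \tag{3.2}$$

For the lower bounds, an algorithm is any randomized procedure that knows $(E,q)$ and evaluates points one at a time. It is *comparison-based* if it learns only the order relations among the values of these points. It is *local* if it starts at a prescribed point and each new point is a $q$-neighbor of an earlier one. The hierarchical algorithm has both properties.

### 3.2. Statements

Throughout, $C$ denotes an absolute constant, and the constants in $O(\cdot)$ are absolute.

**THEOREM 1 (Hitting time).** *Let $A$ be a target and $w$ any weight. Write $M=M(w)$ and $\lambda=\lambda(w,A)$. If*

$$n\ge2M^2\qquad\text{and}\qquad N\ge\frac{16M^2(\ell+4M)}{\lambda}, \tag{3.3}$$

*then a run visits $A$ with probability at least $1/2$, whatever its initial point. The mean number of evaluations that the hierarchical algorithm needs to visit $A$ is at most*

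$$C\,\Gamma\log^2(2\Gamma),\qquad\text{where}\quad \Gamma=\frac{M^6(\ell+M)^2}{\lambda^2}\le M^6(\ell+M)^2\,\mathcal T(w,A)^2. \tag{3.4}$$

The hierarchical algorithm does not depend on $w$ or $A$. The bound (3.4) may therefore be minimized over all temperatures and all rescalings.

The next result carries the comparison over to cooling schedules, at the level of asymptotic convergence rates.

**THEOREM 2 (Cooling schedules).** *Let $A$ be a target such that $E\setminus A$ is connected in the graph of $q$. Fix $T_0>0$ and put*

$$\lambda_*=\max_{T_0\le T\le\infty}\lambda(e^{-f/T},A),\qquad M=M(e^{-f/T_0}).$$

*There is $R>0$, depending on the landscape and on $T_0$, with the following property. For every $t$, every schedule $T(1)\ge\dots\ge T(t)\ge T_0$ and every start outside $A$, simulated annealing satisfies*

$$\mathbb P(\tau_A>t)\ge R\,(1-\lambda_*)^t. \tag{3.5}$$

*Repeated runs with suitable fixed parameters miss $A$ during their first $t$ evaluations with probability at most*

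$$2\exp\Big(-\frac{\lambda_*^2\,t}{CM^6(\ell+M)^2}\Big). \tag{3.6}$$

One might hope to match a Metropolis chain from a favorable start, or a short cooling schedule, or to remove $M$ from (3.4). None of this is possible.

**THEOREM 3 (Limits of comparisons).** *For each $d\ge2$, each of the following holds for some pair $(E,q)$ with $\ell=O(d)$ and some family of functions on $E$.*

*(a) Every function in the family has $\Delta=O(d\log d)$. The Metropolis chain at temperature $1$ reaches $A^*$ from a prescribed point within $O(d^2)$ steps with probability at least $1/2$. If its first step is made at infinite temperature, it does so from every point with probability at least $1/48$. Yet for every comparison-based algorithm and every $t$, there is a function in the family on which $t$ evaluations succeed with probability at most $t2^{-d}$.*

*(b) Every function in the family has $\mathcal T(e^{-f},A^*)=O(d^2)$ and $\Delta=O(2^dd\log d)$. Yet for every local comparison-based algorithm and every $t\le2^d$, there is a function in the family on which $t$ evaluations succeed with probability at most $t2^{-d}$.*

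The last theorem shows that the algorithm keeps the strength of E/S. Let $E=\{0,1\}^d$, and let $q$ replace a uniformly chosen coordinate by a fair bit. For $1\le D\le d$, let $\mathcal F_D$ be the class of functions for which every non-optimal point has a strictly better point within Hamming distance $D$. For one-to-one functions, this is the condition $D_*\le D$ of François (2002). Put $B_D=\sum_{k\le D}\binom dk$.

**THEOREM 4 (Optimality on the hypercube).** *For every $f\in\mathcal F_D$, the hierarchical algorithm finds $A^*$ within $Cd^4\sqrt{2^dB_D}$ evaluations on average. If $d\ge12$, then every algorithm, even one that reads exact values at arbitrary points, needs on average at least*

$$\frac{\sqrt{2^dB_D}}{256\,d^2}$$

*evaluations for some $f\in\mathcal F_D$.*

REMARK. For $D=1$, the exponential order in Theorem 4 is due to Aldous (1983), with sharper bounds by Aaronson (2006) and Zhang (2009). Our proof adapts Aldous's warm start and random path. For $D=d$, the order is that of exhaustive search, in agreement with Wolpert and Macready (1997). Annealing can be as slow as exhaustive search already on $\mathcal F_2$ (Section 7.2).

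## 4. Notation and spectral tools

For a measure $\pi$ we write $\pi(g)=\sum_a\pi(a)g(a)$. The chain $P_w$ is reversible with respect to the measure $\mu w$. The associated norm and Dirichlet form are $\|g\|_w^2=\mu(wg^2)$ and

$$\mathcal E_w(g)=\frac12\sum_{a,b}\mu(a)q(a,b)\min\{w(a),w(b)\}\,\big(g(a)-g(b)\big)^2. \tag{4.1}$$

We use the following standard facts.

- The form is monotone in the weight: if $w\le Sw'$ for a constant $S$, then $\mathcal E_w\le S\,\mathcal E_{w'}$.
- We have $\mathcal E_w(|g|)\le\mathcal E_w(g)$. For $g\ge0$ we have $\mathcal E_w(g)\le\|g\|_w^2$.
- The rate $\lambda(w,A)$ is the largest $\lambda$ such that

$$\lambda\|g\|_w^2\le\mathcal E_w(g)\qquad\text{for all $g$ vanishing on $A$}. \tag{4.2}$$

The next lemma is a form of the classical Feynman–Kac bound [see, e.g., Lezaud (1998)]. It needs no spectral gap.

**LEMMA 1.** *Let $(X_s)$ have a kernel $P$ that is reversible with respect to a positive finite measure $\pi$, with Dirichlet form $\mathcal E$. Suppose that a function $\psi$ satisfies $\pi(\psi g^2)\le\mathcal E(g)$ for all $g$. Then, for all $a$, $r\ge1$ and $u$,*

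$$\mathbb P_a\Big(\sum_{s=1}^r\psi(X_s)>u\Big)\le e^{1-u}\,\frac{\pi(E)}{\pi(a)}. \tag{4.3}$$

PROOF. The hypothesis reads $\langle g,Pg\rangle_\pi\le\pi((1-\psi)g^2)$. Testing on indicators of points gives $\psi\le1$. The operator $Q=e^{\psi/2}Pe^{\psi/2}$ is self-adjoint and has nonnegative entries. Since $(1-x)e^x\le1$ for all real $x$,

$$|\langle g,Qg\rangle_\pi|\le\langle|g|,Q|g|\rangle_\pi\le\pi\big((1-\psi)e^\psi g^2\big)\le\pi(g^2).$$

Thus $\|Q\|\le1$. Bounding the term indexed by $a$ by the sum over all starting points gives

$$\pi(a)\,\mathbb E_a\exp\sum_{s=1}^r\psi(X_s)\le\langle e^{\psi/2},Q^{r-1}e^{\psi/2}\rangle_\pi\le e\,\pi(E).$$

Markov's inequality concludes the proof. □

## 5. Weighted ranks and hidden strata

Fix $A$, $w$, $M$ and $\lambda$ as in Theorem 1. Multiply $w$ by a constant so that its maximum on $E\setminus A$ is $1$. Then $w\ge1$ on $A$, and $w>2^{-M}$ everywhere. Put $A_0=A$ and

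$$A_c=\{w>2^{-c}\},\qquad w_c=\min\{1,2^cw\},\qquad c=1,\dots,M. \tag{5.1}$$

The sets $A_0\subset A_1\subset\dots\subset A_M=E$ are sublevel sets of $f$. Each $w_c$ is a weight, equal to $1$ on $A_c$. We call $A_c\setminus A_{c-1}$ the $c$th *stratum*. The algorithm has no access to these objects.

**LEMMA 2.** *For $1\le c\le M$ and every function $g$,*

$$\lambda\|g\|_{w_c}^2\le4\,\mathcal E_{w_c}(g)+5\,\mu\big(g^2\mathbf 1_{A_{c-1}}\big). \tag{5.2}$$

PROOF. We may assume $g\ge0$. Write $g=g'+g''$ with $g''=g\mathbf 1_{A_{c-1}}$. A pair $(a,b)$ that contributes to the Dirichlet form of $g'$ has a point outside $A_{c-1}$, so $\min\{w(a),w(b)\}\le2^{1-c}$. For such a pair,

$$\min\{w_c(a),w_c(b)\}\ge2^{c-1}\min\{w(a),w(b)\}.$$

As $g'$ vanishes on $A$, (4.2) and the inequality $w_c\le2^cw$ give

$$\mathcal E_{w_c}(g')\ge2^{c-1}\mathcal E_w(g')\ge2^{c-1}\lambda\|g'\|_w^2\ge\frac\lambda2\|g'\|_{w_c}^2.$$

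On the other hand,

$$\mathcal E_{w_c}(g')\le2\mathcal E_{w_c}(g)+2\mathcal E_{w_c}(g'')\le2\mathcal E_{w_c}(g)+2\|g''\|_{w_c}^2.$$

Hence $\lambda\|g'\|^2_{w_c}\le4\mathcal E_{w_c}(g)+4\|g''\|^2_{w_c}$. Add $\lambda\|g''\|_{w_c}^2$ to both sides, and use $\lambda\le1$ and $\|g''\|_{w_c}^2=\mu(g^2\mathbf 1_{A_{c-1}})$. □

Now consider a run in which $N$ satisfies (3.3). Let $m_t$ and $V_t$ be the population and the weighted rank after $t$ generations. Put

$$v_c(t)=1+m_t(A_c)\quad(0\le c\le M),\qquad S_c(t)=1+m_t(w_c)\quad(1\le c\le M). \tag{5.3}$$

These quantities equal $1$ at $t=0$ and are nondecreasing in $t$. Moreover $v_c(t)\le S_c(t)$. Every point $b$ counted in $V_t(a)$ has $w_c(b)\ge w_c(a)$, and $w_c(a)\le1$. Therefore

$$w_c(a)\,V_t(a)\le S_c(t)\qquad\text{for all }a\in E. \tag{5.4}$$

This is the domination property of the $1/k$ ensemble. It holds for weighted ranks whether or not they approximate the true ranks.

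Set $u=\ell+4M$. Call generation $t+1$ *regular* if, for every $c=1,\dots,M$,

$$\lambda\big(S_c(t+1)-S_c(t)\big)\le5\big(v_{c-1}(t+1)-v_{c-1}(t)\big)+\frac{4u}N\,S_c(t). \tag{5.5}$$

**LEMMA 3.** *Given the first $t$ generations, generation $t+1$ fails to be regular with probability at most $Me^{1-4M}v_M(t)$.*

PROOF. Given the past, the explorer is the Metropolis chain with weight $1/V_t$. It is reversible with respect to $\pi=\mu/V_t$. Fix $c$ and define

$$\psi=\frac{V_t}{4S_c(t)}\big(\lambda w_c-5\cdot\mathbf 1_{A_{c-1}}\big).$$

By Lemma 2 and then (5.4), every function $g$ satisfies

$$\pi(\psi g^2)\le\frac{\mathcal E_{w_c}(g)}{S_c(t)}\le\mathcal E_{1/V_t}(g).$$

So Lemma 1 applies. By the update rule (2.3),

$$\sum_{s=1}^{N^2}\psi(X_s)=\frac N{4S_c(t)}\Big(\lambda\big(S_c(t+1)-S_c(t)\big)-5\big(v_{c-1}(t+1)-v_{c-1}(t)\big)\Big).$$

Thus (5.5) says exactly that this sum is at most $u$. Since $1\le V_t\le v_M(t)$, we have $\pi(E)/\pi(X_0)\le e^\ell v_M(t)$. Apply (4.3) and sum over $c$. □

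**LEMMA 4.** *Let $t\le2M^2$, and suppose that the first $t$ generations are regular. Then*

$$v_c(t)\le\frac{10}\lambda\,v_{c-1}(t),\qquad c=1,\dots,M. \tag{5.6}$$

*If moreover these generations have not visited $A$, then*

$$v_c(t)\le2^c,\qquad c=1,\dots,M. \tag{5.7}$$

PROOF. Sum (5.5) over the first $t$ generations. The sequence $S_c$ is nondecreasing, and $4ut/N\le\lambda/2$ by (3.3). Hence

$$\lambda\big(S_c(t)-1\big)\le5\big(v_{c-1}(t)-1\big)+\frac\lambda2S_c(t),$$

that is,

$$S_c(t)\le2+\frac{10}\lambda\big(v_{c-1}(t)-1\big). \tag{5.8}$$

This gives (5.6), because $v_c\le S_c$ and $\lambda\le1$.

If $A$ has not been visited, then $v_0(t)=1$, and (5.8) gives $S_1(t)\le2$. On $A_c$ we have $w_1\ge2^{1-c}$. Therefore $2^{1-c}v_c(t)\le S_1(t)\le2$, which is (5.7). □

## 6. Proofs

### 6.1. Hitting times

We first record the cost of doubling.

**LEMMA 5.** *Suppose that $2^h$ consecutive runs with $n=2^i$ and $N=2^j$ visit $A$ with probability at least $1/2$ from every initial point. Put $k_0=h+i+2j$. Then the hierarchical algorithm visits $A$ within $C(k_0+1)^22^{k_0}$ evaluations on average.*

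PROOF. Stage $k$ costs at most $(k+1)^22^k$ evaluations. For $r\ge0$, stage $k_0+r$ contains $2^r$ groups of runs of the given kind. Stage $k_0+r+1$ therefore begins before a visit to $A$ with probability at most $2^{-2^r}$. Summing over the stages gives the bound. □

PROOF OF THEOREM 1. It suffices to consider the first $n=2M^2$ generations. For $t\le n$, let $G_t$ be the event that the first $t$ generations are regular and do not visit $A$. We claim that $G_n$ is empty.

Suppose that $G_n$ occurs, and let $t<n$. In generation $t+1$, some stratum $A_c\setminus A_{c-1}$ contains at least $N^2/M$ of the points $X_s$, counted with multiplicity. Each of them is worse than every point of $A_{c-1}$, so its weighted rank is at least $v_{c-1}(t)$. By (2.3), (5.6) and (3.3),

$$v_c(t+1)-v_c(t)\ge\frac NM\,v_{c-1}(t)\ge\frac{N\lambda}{10M}\,v_c(t)\ge v_c(t). \tag{6.1}$$

Each generation therefore increases $\sum_{c=1}^M\log_2v_c$ by at least $1$. After $n$ generations this sum is at least $2M^2$. By (5.7) it is at most $M(M+1)/2$. This contradiction proves the claim.

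Consequently, if the run misses $A$, there is $t<n$ such that $G_t$ occurs and generation $t+1$ is not regular. On $G_t$ we have $v_M(t)\le2^M$. By Lemma 3 and the inequality $M\le e^{M-1}$, the probability of missing $A$ is at most

$$2M^2\cdot Me^{1-4M}2^M\le2e^{-2}<\tfrac12 .$$

For (3.4), round the parameters in (3.3) up to powers of two and apply Lemma 5 with $h=0$. □

### 6.2. Cooling schedules

PROOF OF THEOREM 2. For $0\le\beta\le1/T_0$, let $Q_\beta$ be the restriction of $P_{e^{-\beta f}}$ to $E\setminus A$. This matrix is irreducible and depends smoothly on $\beta$. Its Perron root is simple and is at least $1-\lambda_*$. Its positive right eigenvector $h_\beta$, normalized to have sum $1$, is smooth in $\beta$. Hence there is $K<\infty$ such that

$$h_{\beta'}\ge e^{-K|\beta-\beta'|}h_\beta\qquad\text{for all }\beta,\beta'\in[0,1/T_0].$$

Put $\beta_s=1/T(s)$. This sequence has total variation at most $1/T_0$. Applying the matrices one at a time gives

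$$Q_{\beta_1}\cdots Q_{\beta_t}\mathbf 1\ \ge\ Q_{\beta_1}\cdots Q_{\beta_t}h_{\beta_t}\ \ge\ e^{-K/T_0}(1-\lambda_*)^t\,h_{\beta_1}.$$

The left side is the vector of the probabilities $\mathbb P_a(\tau_A>t)$. The entries of $h_\beta$ are bounded away from zero uniformly in $\beta$, so (3.5) follows.

For (3.6), apply Theorem 1 at a temperature that achieves $\lambda_*$. Each run costs at most $CM^6(\ell+M)^2\lambda_*^{-2}$ evaluations, and succeeds with conditional probability at least $1/2$. □

### 6.3. Limits of comparisons

We build landscapes in which the heights of the barriers indicate the way to the minimum, while their order indicates nothing. The kernel is given by symmetric conductances: $q(a,b)=\kappa(a,b)/\kappa(a)$, where $\kappa(a)=\sum_b\kappa(a,b)$. Then $\mu(a)$ is proportional to $\kappa(a)$.

PROOF OF THEOREM 3. Put $\delta=1/(160d)$ and $H=2\log(1/\delta)$.

*The lock.* The *nodes* of a lock are the binary words $x$ of length $s\le d$. The empty word is the root, and the words of length $d$ are the leaves. Each node $x$ of length $s<d$ has a *gate* $x^+$. The edges have conductances

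$$\kappa(x,x0)=\delta4^{-s},\qquad\kappa(x,x^+)=\kappa(x^+,x1)=4^{-s}.$$

Given a *key* $k\in\{0,1\}^d$, set $f(x)=-2Hs$ for a node of length $s$, and

$$f(x^+)=\begin{cases}f(x)+\log2,&\text{if }k_{s+1}=1,\\ f(x)+H,&\text{if }k_{s+1}=0.\end{cases}$$

The order relations among these values do not depend on $k$.

For (a), take one lock and lower the value of the leaf $k$ by $1$. Add a vertex $\star$ of value $3H$. Join it to each vertex of the lock by a conductance equal to the total conductance of that vertex inside the lock. The prescribed point is the root.

For (b), take $2^d$ locks, numbered $j=0,\dots,2^d-1$, each with its own key. Subtract $2H(d+1)j$ from the values in lock $j$. Join each leaf to the root of the next lock by a conductance $4^{-d}$. For the last lock, the next root is a single terminal vertex of value $-2H(d+1)2^d$. Finally, give this minimal value to the key leaf of every lock. The prescribed point is the first root.

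In both cases $(E,q)$ does not depend on the keys, and $\ell$ and $\Delta$ have the stated orders.

*The Metropolis chain at temperature $1$.* Call the following moves *correct*:

- from a node $x$ of length $s<d$, the move to $x^+$ if $k_{s+1}=1$, and to $x0$ if $k_{s+1}=0$;
- from a gate $x^+$, the moves to $x$ and to $x1$;
- in case (b), the move from a leaf to the next root.

Any other move that does not enter $A^*$ is an *error*.

A node $x$ of length $s$ has $\kappa(x)\le12\cdot4^{-s}$. Measure the transition probabilities from $x$ in units of $4^{-s}/\kappa(x)$, which is at least $1/12$. If $k_{s+1}=1$, the correct move has size $1/2$ and the move to $x0$ has size $\delta$. If $k_{s+1}=0$, the correct move has size $\delta$ and the move to $x^+$ has size $\delta^2$. At a non-optimal leaf in (b), the correct move has size $1$. All remaining errors raise $f$ by at least $2H$, so their total size is at most $12\delta^4\le\delta^2$.

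At each of these nodes, the mean holding time is thus at most $12/\delta$, and the next move is an error with probability at most $4\delta$. The same bounds hold at a gate, where the two correct moves are equally likely.

A trajectory of correct moves lengthens the word by one letter in at most four moves on average. Started at a root, it arrives at the key leaf. It therefore reaches $A^*$ in at most $10d$ moves on average, from the root in (a) and from any vertex in (b).

Stop the chain at its first error or on entering $A^*$. The probability of an error is at most $40d\delta=1/4$, and the mean stopping time is at most $120d/\delta$. Hence the chain reaches $A^*$ within $480d/\delta=O(d^2)$ steps with probability at least $1/2$. In (b) this holds from every vertex, so $\mathcal T=O(d^2)$.

In (a), a step at infinite temperature leads from any vertex of the lock to $\star$ with probability $1/2$. The edge conductances of the lock sum to at most $6$. A step from $\star$, at any temperature, therefore leads to the root with probability at least $1/12$. This gives the success probability $1/48$ from every start.

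*Comparison-based algorithms.* Draw the keys uniformly and independently. Until the algorithm evaluates a key leaf, it receives the same answers as in the landscape where no leaf has been lowered. Its execution on that landscape is independent of the keys. In $t$ evaluations it meets at most $t$ leaves, and each is a key with probability $2^{-d}$. In (b), a local algorithm cannot reach the terminal vertex in $t\le2^d$ evaluations. The success probability averaged over the keys is thus at most $t2^{-d}$, and the same bound holds for some choice of keys. □

### 6.4. The hypercube

PROOF OF THE UPPER BOUND IN THEOREM 4. Consider runs with $n=1$, where $N$ is the power of two in $[d,2d)$. Such a run is a free walk of at least $d^2$ steps from $\hat x$. With probability at least $1/2$ it refreshes every coordinate, and given this event its endpoint is uniform. It therefore visits any fixed set $U$ with probability at least $|U|2^{-d-1}$.

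If $\hat x\notin A^*$, choose a better point at distance $k\le D$. We claim that the run visits it with probability at least $1/(4B_D)$. If $k>d/2$, then $B_D\ge2^{d-1}$ and the preceding bound suffices. If $k\le d/2$, the walk reaches distance $k$ with probability at least $1/4$. By symmetry, it first does so at a uniform point of the sphere of radius $k$. This proves the claim.

Let $U$ consist of $\lceil\sqrt{2^d/B_D}\,\rceil$ best points, with ties broken arbitrarily. Reaching $U$ takes at most $2\sqrt{2^dB_D}$ runs on average. At most $|U|-1$ improvements then remain, and they take at most $4\sqrt{2^dB_D}$ runs on average. By Markov's inequality, $\lceil12\sqrt{2^dB_D}\,\rceil$ runs succeed with probability at least $1/2$. Lemma 5 applies with $k_0=O(d)$ and $2^{k_0}=O(d^2\sqrt{2^dB_D})$. □

## 7. Implementation and examples

### 7.1. Implementation

The population can be stored as a sorted list with cumulative masses. A weighted rank is then found by binary search. A run uses $O(\log(2nN^2))$ comparisons per evaluation, including the sorting.

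When $\mu$ can be sampled directly, each explorer may be started from $\mu$ instead of $\hat x$. The proof of Lemma 1 then gives the factor $\max V_t$ in place of $\pi(E)/\pi(a)$. For this variant, Theorem 1 holds with $\ell=0$, so the size of the search space disappears from the bound.

### 7.2. Comparisons with simulated annealing

*Rapidly mixing chains.* Suppose that $P_w$ has spectral gap $\gamma$ and stationary law $\pi_w$. A function $g$ that vanishes on $A$ has variance at least $\pi_w(A)\pi_w(g^2)$. Hence $\lambda(w,A)\ge\gamma\,\pi_w(A)$. For $w=e^{-f/T}$, the set $\{f\le\min f+T(\ell+1)\}$ has $\pi_w$-probability at least $1-e^{-1}$. By Theorem 1, the hierarchical algorithm finds a point of this set in mean time polynomial in $1/\gamma$, $\Delta/T$ and $\ell$. Every spectral gap estimate for such a Metropolis chain thus gives a guarantee for an algorithm that knows neither $T$ nor any value of $f$.

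*No converse holds.* On the hypercube, let $|x|$ be the number of ones in $x$. Set $f(x)=|x|$ if $|x|$ is even, and $f(x)=d+1$ otherwise. This function lies in $\mathcal F_2$ and takes $O(d)$ values. By Section 6.4, each improvement costs $O(d^2)$ runs of length $O(d^2)$ on average. The hierarchical algorithm therefore needs $O(d^5\log^2d)$ evaluations on average.

Now consider a Metropolis walker whose weight may be changed at every step, even according to its past. From an even point, all neighbors have the same value. From an odd point, all neighbors are better. In both cases all neighbors are equally likely to be the next position. The successive jumps thus form a simple random walk, and from a uniform start

$$\mathbb P(\tau_{A^*}\le t)\le(t+1)2^{-d}.$$

No cooling schedule or rescaling helps, and neither do polynomially many independent copies.

*What remains open.* We do not know whether the exponent $2$ of $\mathcal T$ in (3.4) can be lowered to $1$. The powers of $M$ and $\ell$ have not been optimized, and we make no claim about practical performance. By Theorem 3(b), however, the dependence on $M$ cannot be made polylogarithmic.

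## APPENDIX

PROOF OF THE LOWER BOUND IN THEOREM 4. It suffices to treat a deterministic algorithm on a random function of $\mathcal F_D$.

Let $y_0=0$ and $y_{j+1}=y_j+\xi_j$ modulo $2$, where the $\xi_j$ are independent and uniform on the ball of radius $D$. The $j$-step transition probabilities of this walk are at most $1/B_D$ for all $j\ge1$. Given a nontrivial character, pair the points of the ball along a coordinate on which the character depends. Only $\binom{d-1}D$ points remain unpaired, so the corresponding eigenvalue has modulus at most $1-1/d$. By Fourier inversion, the $j$-step transition probabilities are at most $2^{1-d}$ for $j\ge s:=d^2$.

Define $f_j(x)=-\max\{i\le j:y_i=x\}$ if $x\in\{y_0,\dots,y_j\}$, and $f_j(x)=|x|$ otherwise. A point off the path has a better neighbor closer to $0$. A point last visited at time $i<j$ is beaten by $y_{i+1}$. So $f_j\in\mathcal F_D$, and its only minimizer is $y_j$. Put

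$$r=\Big\lceil\frac{B_D}{64s}\Big\rceil,\qquad I=\Big\lfloor\sqrt{\frac{2^d}{16rs}}\Big\rfloor,\qquad J=(I+1)s.$$

For $d\ge12$ we have $16rs\le2^{d-2}+16d^2\le2^d$, so $I\ge1$. The objective is $f_J$.

Consider a fictitious execution made of phases $i=0,\dots,I-1$. During phase $i$, evaluations are answered with $f_{(i+1)s}$. The phase ends after $r$ evaluations, or just after the first evaluation of a point of

$$Y_i=\{y_{is+1},\dots,y_{(i+1)s}\}$$

if that comes earlier. (If the answers become inconsistent, let the algorithm continue by any fixed rule.)

The history before phase $i$ is determined by $y_0,\dots,y_{is}$, and $f_{(i+1)s}=f_{is}$ outside $Y_i$. The points evaluated in phase $i$ therefore form an initial segment of a list of $r$ points that is determined by $y_0,\dots,y_{is}$. The phase has full length with probability at least $1-(r-1)s/B_D\ge1/2$. So the fictitious execution has mean length at least $Ir/2$, and its length never exceeds $Ir$.

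Let $F$ be the event that, for some $i$, the $i$th list contains a point $y_j$ with $(i+1)s<j\le J$. Then

$$\mathbb P(F)\le IrJ\,2^{1-d}\le4I^2rs\,2^{-d}\le\tfrac14 .$$

Outside $F$, all fictitious answers agree with $f_J$, and $y_J$ is not evaluated. The true execution thus needs on average at least

$$\frac{Ir}2-\frac{Ir}4\ \ge\ \frac1{32}\sqrt{\frac{2^dr}s}\ \ge\ \frac{\sqrt{2^dB_D}}{256\,d^2}$$

evaluations. □
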